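# Exact X-ray Projections from Low-Resolution Sketches of Sheared Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative reconstruction in computed tomography (CT) is limited by the cost of the forward model, and the usual fast substitutes for ray tracing change that model. We show that the exact voxel model can be assembled from low-resolution sketches of the image, provided that the sketches are taken in sheared lattice coordinates. Consider an image with $d=N^D$ voxels, and ignore factors polylogarithmic in the problem size and the inverse accuracy. In every dimension $D$, after nearly linear preprocessing, a parallel-beam view of arbitrary direction costs $d/\sqrt N$ operations instead of $d$. This follows from a more general theorem, by which the sum of an image over a polytope with boundedly many facets costs $\sqrt d$, against $d^{1-1/D}$ for geometric range searching. In the plane, moving the rays of a fully sampled linogram scan by a small fraction of a pixel reduces the cost of its exact projector to $N^{7/3}$. Combined with subsampling of the views, these projectors give a reconstruction algorithm, ShearSk, that has an accelerated linear rate and nearly linear cost per iteration.

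## 1 Introduction

In X-ray CT an image $x\in\mathbb R^d$ is estimated from noisy line integrals $b\approx Kx$. In the standard discrete model, an entry of $K\in\mathbb R^{m\times d}$ is the length of the intersection of a ray with a voxel [25]. A reconstruction is then defined by

$$\min_{x\in\mathbb R^d}\Big\{\Psi(x):=\tfrac12\|Kx-b\|^2+R(x)\Big\},\tag{1}$$

where $R$ is a convex regularizer. First-order methods such as FISTA [5] apply $K$, $K^T$ and the proximal operator of $R$ in every iteration. For $n$ views, ray tracing takes about $nd$ operations, which is $n$ times the cost of writing down an iterate.

One way to lower this cost is to work partly on coarser grids, as multilevel proximal methods do [19]. Perelli, Schönlieb and Ehrhardt [24] proposed ImaSk, which projects a sketch of the image at a randomly chosen resolution. It converges to the solution of (1) because one of its sketches compensates for all the others, and that sketch requires the full-resolution projector. They also suggest combining image sketches with subsampling of the data. Their work raises the question studied here: can sketches make the full-resolution projector itself polynomially cheaper, without changing the model?

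Nearly linear projectors and backprojectors are available through the Fourier slice theorem [21], hierarchical decompositions [4] and dyadic approximations of lines [8]. They compute a different matrix, because they smooth the voxels or bend the rays. Sums over lattice lines can be computed exactly with the fast Fourier transform (FFT) [10], but these sums are not the line integrals of a voxel image.

Less is known about exact computation. For $O(N^2)$ digital lines in an $N\times N$ image, Khanipov [16] obtained $O(N^3/\log N)$ additions, and Nikolaev et al. [23] obtained $O(N^{8/3})$. The exponent $8/3$ also follows from offline halfplane range searching [9, Theorem 5.3], which covers intersection lengths as well. In dimension $D$, range searching with linear storage returns the sum over one simplex in time $O(d^{1-1/D})$ [22]. For worst-case point sets this is optimal up to logarithms if weights may only be added [11].

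A further saving comes from sampling the data. Accelerated variance reduction [1, 17] with batches of $\sqrt n$ views retains the iteration count of FISTA on ill-conditioned problems. With ray tracing, each of its iterations costs $\sqrt n\,d$.

### 1.1 Contribution

Throughout, *exact* means accurate to any $\varepsilon$ at a price polylogarithmic in $1/\varepsilon$. Up to polylogarithmic factors we prove the following.

1. **Polytope sums in every dimension.** After nearly linear preprocessing, the sums of an image over $M$ polytopes with the same facet normals cost $M+\sqrt{Md}$ (Theorem 3.3). The exponent does not depend on $D$. In particular, $N$ parallel-beam views of a volume, in arbitrary directions, cost $N^{7/2}$ instead of $N^4$ (Theorem 2.3).
2. **Exponent $7/3$ in the plane.** The slopes of a fully sampled linogram scan can be adjusted, moving no ray by more than any fixed fraction of a pixel, so that the exact projector of the adjusted scan costs $N^{7/3}$ (Theorem 2.4).
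3. **Nearly linear accelerated iterations.** For $n=O(N)$ parallel-beam views and any strongly convex regularizer, (1) is solved at an accelerated linear rate with expected cost $d$, plus one proximal step, per iteration (Theorem 2.5).

The tools are classical. Dividing a sum between space and frequency goes back to Ewald [15], and the same balance gives the square root in the prime counting method of Lagarias and Odlyzko [18]. We also use Gaussian expansions [7], the nonuniform FFT [2, 13], and lattice reduction [20] in the way it is used for theta functions [12]. Unimodular coordinates underlie Barvinok's algorithm [3], which counts lattice points in polytopes but does not allow an arbitrary array of weights. The outer iteration in item 3 is a form of loopless Katyusha [1, 17], and only its cost is new.

## 2 ShearSk Algorithm

Fix $D\ge2$ and let $\Omega=\{0,\dots,N-1\}^D$ with $N\ge2$. The voxel with index $z\in\Omega$ is $z+[0,1)^D$. A *ray* is a line $o+\mathbb Ra$ with $o\in\mathbb Q^D$ and $a\in\mathbb Z^D\setminus\{0\}$. This covers every geometry given in floating-point numbers. A *view* is a nonempty finite family of rays with the same $a$ and arbitrary offsets $o$. View $i$ has $m_i$ rays and matrix $K_i$, and $K$ stacks $K_1,\dots,K_n$.

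Let $B$ bound the bit length of the numbers that describe the geometry. The notation $\tilde O$ hides factors polynomial in $B+\log(Nm/\varepsilon)$. Constants $c,C>0$ depend only on $D$ and on other quantities declared fixed. We write $\mathsf e(t)=\exp(2\pi\mathrm it)$, and $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$.

### 2.1 The Idea in Brief

Pad an image $w$ with zeros to side length $P$, extend it periodically to $\bar w$, and put $\hat w(\nu)=\sum_{z\in\Omega}w_z\,\mathsf e(-\nu\cdot z/P)$. For $U\in GL_D(\mathbb Z)$, the *sheared image* $v(k)=\bar w(Uk)$ is again $P$-periodic. Substituting $z=Uk$ shows that its Fourier coefficients are

$$\hat v(\nu)=\hat w(U^{-T}\nu).\tag{2}$$

One FFT therefore gives access to the spectra of all sheared images. A sketch of any of them with $W$ times fewer voxels costs about $d/W$, with no further pass through the image.

We will split the matrix of a view into polylogarithmically many Gaussian layers. A layer may be far thinner than a voxel. In suitable sheared coordinates, however, it is an ordinary blur over some number $W$ of voxels, sampled once per ray. Summing it directly costs $m_iW$, and reading it from a sketch costs $d/W$. The smaller of the two is at most $\sqrt{m_id}$.

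### 2.2 The Projector

**Definition 2.1.** A matrix *can be applied at cost $\tau$* if, for every $\varepsilon\in(0,\frac12)$, a deterministic algorithm constructs in $\tilde O(\tau)$ operations a linear circuit with $\tilde O(\tau)$ gates whose matrix differs from the given one by at most $\varepsilon$ in each entry. Gates are additions and multiplications by constants.

**Remark 2.2.** Reversing the wires of a circuit gives a circuit for the transposed matrix, so every bound below also holds for the matched backprojector. Our circuits have a bounded number of stages, each a batch of FFTs or a sparse matrix. Their depth is thus $\tilde O(1)$, and their constants are explicit numbers of modulus at most $\exp(\tilde O(1))$. Hence $\tilde O(1)$ bits of working precision suffice.

**Theorem 2.3.** *For arbitrary views in any fixed dimension, $K$ can be applied at cost*

$$d+m+\sum_{i=1}^n\sqrt{m_i\,d}.$$

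*If $m_i=O(N^{D-1})$ for all $i$, this is $O(d+nd/\sqrt N)$.*

The exponent improves when the angles may be chosen. For $D=2$, the *linogram view* [14] with rational slope $\beta\in[-1,1]$ and rational offset $o\in[0,1)$ consists of the lines

$$X_2=\beta X_1+o+j,\qquad j\in\mathbb Z,$$

that meet the image. A *linogram scan* consists of such views whose slopes are at least $c_0/N$ apart, for a fixed $c_0>0$, and of a second such family with the coordinates exchanged.

**Theorem 2.4.** *Let $T$ be an integer with $N^{1/4}\le T\le N^{1/2}$. Given any linogram scan, one can change each slope by at most $2/T^3$, in $\tilde O(N^2T)$ operations, so that the matrix of the new scan can be applied at cost $N^2T$.*

*In particular, for fixed $\delta>0$ and large $N$, the choice $T=\lceil(2N/\delta)^{1/3}\rceil$ moves each ray by at most $\delta$ pixels across the image and gives cost $N^{7/3}$.*

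The new slopes do not depend on $\varepsilon$. They are chosen once, before the data are acquired.

### 2.3 The Algorithm

Assume now that all rays meet the image and that distinct rays of one view are at least a fixed distance apart. Then $m_i=O(N^{D-1})$. The row sums of $K_i$ are at most $\sqrt DN$ and its column sums are $O(1)$, so $\|K_i\|^2\le C_0N$ for a constant $C_0\ge1$. Put $\Lambda=C_0nN$.

Let $R$ be proper, lower semicontinuous and $\mu$-strongly convex, and let $x^*$ solve (1). In the following algorithm, all matrix products use the circuits of Section 2.2.

> **Algorithm 2.1** (ShearSk).
>
> **Require:** batch size $s\ge2$, $\ \alpha=\min\{1/s,\sqrt{\mu/\Lambda}\}$, $\ \sigma=1/(2\alpha\Lambda)$.
>
> **Input:** $x^0=z^0=w^0\in\operatorname{dom}R$ and memory $g^0=K^T(Kw^0-b)$.
>
> For $k=0,1,\dots$:
>
> 1. $u^k=\alpha z^k+\frac1s w^k+(1-\alpha-\frac1s)x^k$.
> 2. Draw views $i_1,\dots,i_s$ independently and uniformly.
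> 3. $\xi^k=g^k+\frac ns\sum_{t=1}^sK_{i_t}^TK_{i_t}(u^k-w^k)$.
> 4. $z^{k+1}=\operatorname{prox}_{\sigma R}(z^k-\sigma\xi^k)$.
> 5. $x^{k+1}=u^k+\alpha(z^{k+1}-z^k)$.
> 6. With probability $1/s$, set $w^{k+1}=x^k$ and $g^{k+1}=K^T(Kx^k-b)$. Otherwise keep $w^k$ and $g^k$.

**Theorem 2.5.** *Suppose that $s=O(\sqrt N)$ and that $K$ can be applied at cost $sd$. For every $\varepsilon\in(0,\frac12)$, the accuracy of the circuits can be chosen so that, for all $k$,*

$$\frac\mu2\,\mathbb E\|x^k-x^*\|^2\le\mathbb E\Psi(x^k)-\Psi(x^*)\le5\theta^k\big(\Psi(x^0)-\Psi(x^*)\big)+\varepsilon\mu\big(\|x^*\|+\|b\|\big)^2$$

*with the convergence factor*

$$\theta=1-\tfrac16\min\big\{1/s,\sqrt{\mu/\Lambda}\big\}.$$

*Initialization takes $\tilde O(sd)$ operations. Each iteration takes one proximal step and $\tilde O(d)$ expected operations. Here $\tilde O$ also hides powers of $\log(2+1/\mu)$.*

For any $n=O(N)$ views, Theorem 2.3 allows $s=2+\lceil n/\sqrt N\rceil$. For the scans of Theorem 2.4 one may take $s=O(N^{1/3})$.

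Suppose that each view has at least $cN^{D-1}$ rays whose length inside the image is at least $cN$. Testing $K$ on a constant image then gives $\Lambda=O(\|K\|^2)$. The number of iterations is therefore of order $(s+\sqrt\kappa)\log(1/\varepsilon)$, where $\kappa=\|K\|^2/\mu$. For $\kappa\ge s^2$ this matches accelerated methods that use the full gradient. The guarantee in [24] is of order $\kappa\log(1/\varepsilon)$ at best.

Theorems 2.3, 2.4 and 2.5 are proved in Sections 3, 4 and 5, respectively.

## 3 Fast Algorithm for Polytope Sums

Fix integers $F$ and $r$. We consider the sums

$$\sum_{z\in\Omega,\ Az\le t}\varphi(z)\,x_z,\tag{3}$$

where $A\in\mathbb Z^{F\times D}$, $t\in\mathbb Z^F$, and $\varphi$ is a real polynomial of degree at most $r$. All entries and coefficients have modulus at most $2^B$. A *group* is a family of such sums with the same $A$. We first recall two standard tools.

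### 3.1 Nonuniform FFT

**Lemma 3.1** ([2, 13]). *Let $M_1,\dots,M_D\ge1$. The matrix that maps $(\gamma_\nu)_{|\nu_i|\le M_i}$ to the values of $\sum_\nu\gamma_\nu\mathsf e(\nu\cdot y)$ at $M$ given points $y$ can be applied at cost $M+\prod_iM_i$. This holds also for $D=1$.*

*Proof.* Choose powers of two $M_i'\in(2M_i,4M_i]$. Write $y_i=y_i'+\tau_i$ with $M_i'y_i'\in\mathbb Z$ and $|\tau_i|\le1/(2M_i')$. Since $|2\pi\nu_i\tau_i|\le\pi/2$, we may replace each $\mathsf e(\nu_i\tau_i)$ by its Taylor polynomial of degree $O(\log(1/\varepsilon))$. Each of the $\tilde O(1)$ resulting monomials in $\nu$ requires one FFT of size $\prod_iM_i'$ and one lookup per point. ∎

### 3.2 Normalization

**Lemma 3.2.** *Given a rational positive definite matrix $Q$, one can compute in polynomial time $U\in GL_D(\mathbb Z)$ such that $H=U^TQU$ and $\lambda_i=H_{ii}^{-1/2}$ satisfy*

$$c\sum_i\frac{y_i^2}{\lambda_i^2}\le y^THy\le D\sum_i\frac{y_i^2}{\lambda_i^2}\qquad(y\in\mathbb R^D).\tag{4}$$

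*Proof.* The LLL algorithm [20] returns a basis of $\mathbb Z^D$ whose Gram matrix $H$ with respect to $Q$ satisfies $\prod_iH_{ii}\le2^{D(D-1)/2}\det H$. The matrix $(\lambda_iH_{ij}\lambda_j)$ thus has trace $D$ and determinant at least $2^{-D(D-1)/2}$. Its eigenvalues lie in $[2^{-D(D-1)/2}D^{1-D},D]$. ∎

### 3.3 Complexity Analysis

**Theorem 3.3.** *Consider $n$ groups containing $m_1,\dots,m_n$ sums of the form (3). The matrix that maps $x$ to all these sums can be applied at cost*

$$d+\sum_{i=1}^n\big(m_i+\sqrt{m_id}\,\big).$$

*The term $d$ is preprocessing that does not depend on the sums requested. In particular, after $\tilde O(d)$ preprocessing any single sum (3) takes $\tilde O(\sqrt d)$ operations.*

The proof combines Lemma 3.4, which evaluates one Gaussian layer, with Lemma 3.5, which produces the layers. Let $L\ge\max\{2,\log N\}$ be an integer, and let the period $P$ of Section 2.1 be the power of two in $[2LN,4LN)$. Call a quantity *negligible* if it is $O(e^{-cL^2})$. A negligible quantity stays negligible when multiplied by $e^{O(L)}$, and hence when multiplied by fixed powers of $N$ and $L$.

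**Lemma 3.4.** *Let $E_1,\dots,E_M$ be quadratic polynomials with rational coefficients of $L^{O(1)}$ bits and with the same quadratic part $z^TQz$. Suppose that*

$$E_j(z)\ge\|z\|^2/N^2\qquad\text{for all }z\in\mathbb R^D.\tag{5}$$

*Given $w\in\mathbb R^\Omega$ and $\hat w$, the sums $S_j=\sum_{z\in\Omega}w_ze^{-\pi E_j(z)}$ are computed, up to a negligible multiple of $\|w\|_1$, by a linear circuit that can be constructed in $L^{O(1)}(M+\sqrt{Md})$ operations.*

*Proof.* The circuit will not depend on $w$, so assume $\|w\|_1\le1$. Then $|\bar w|\le1$ and $|\hat w|\le1$. We use the elementary bound

$$\sum_{k\in\mathbb Z,\ |k-y|>L\lambda}e^{-c(k-y)^2/\lambda^2}\le C(1+\lambda)e^{-cL^2/2}\qquad(y\in\mathbb R,\ \lambda>0).\tag{6}$$

*Shearing.* For $z\in\Omega$ and $l\in\mathbb Z^D\setminus\{0\}$ we have $\|z+Pl\|\ge LN\|l\|_\infty$. By (5), replacing $w$ by $\bar w$ and summing over $\mathbb Z^D$ changes $S_j$ negligibly. Take $U$, $H$ and $\lambda_i$ from Lemma 3.2 and set $v(k)=\bar w(Uk)$. It remains to compute

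$$\sum_{k\in\mathbb Z^D}v(k)e^{-\pi E_j(Uk)},\qquad\text{where }E_j(Uk)\ge(k-y^j)^TH(k-y^j)\tag{7}$$

and $y^j$ minimizes $E_j(U\,\cdot)$ over $\mathbb R^D$. Condition (5) implies $Q\succeq N^{-2}\,\mathrm{Id}$. The columns of $U$ are nonzero integer vectors, so $\lambda_i\le N$. Define

$$I=\{i:\lambda_i>1\},\qquad J=\{i:\lambda_i\le1\},\qquad W=\prod_{i\in I}\lambda_i.$$

*Direct summation.* By (4) and (6), the terms of (7) with $|k_i-y_i^j|>L\lambda_i$ for some $i$ have negligible total modulus. At most $(3L)^DW$ terms remain. This computes all $M$ sums in $L^{O(1)}MW$ operations, and it proves the lemma if $I$ is empty.

*Summation through a sketch.* Truncate only the coordinates in $J$. This leaves at most $(2L+1)^D$ values of $k_J$ for each $j$. For each of them, completing the square gives

$$E_j(Uk)=(k_I-y)^TH_I(k_I-y)+E',\qquad E'\ge0,$$

where $H_I$ is the principal submatrix of $H$ on $I$. Only $y$ and $E'$ depend on $(j,k_J)$. We therefore need $L^{O(1)}M$ values of the single function

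$$V(y,k_J)=\sum_{k_I\in\mathbb Z^I}v(k_I,k_J)\,e^{-\pi(k_I-y)^TH_I(k_I-y)}.$$

Insert $v(k)=P^{-D}\sum_{\nu\bmod P}\hat v(\nu)\mathsf e(\nu\cdot k/P)$ and apply Poisson summation in $k_I$. Using (2), we obtain

$$V(y,k_J)=\frac{P^{-D}}{\sqrt{\det H_I}}\sum_{\nu_I\in\mathbb Z^I}\ \sum_{\nu_J\in\{0,\dots,P-1\}^J}\hat w(U^{-T}\nu)\,e^{-\pi\nu_I^TH_I^{-1}\nu_I/P^2}\,\mathsf e\Big(\frac{\nu_I\cdot y+\nu_J\cdot k_J}{P}\Big).$$

By (4), we have $(\det H_I)^{-1/2}\le CW\le CN^D$ and $\nu_I^TH_I^{-1}\nu_I\ge D^{-1}\sum_{i\in I}\lambda_i^2\nu_i^2$. By (6), the terms with $|\nu_i|>LP/\lambda_i$ for some $i\in I$ are negligible in total.

What remains is a trigonometric polynomial whose frequencies fill a box of size $L^{O(1)}d/W$. Each coefficient is one entry of $\hat w$ times an explicit number. Lemma 3.1, with accuracy $e^{-L^2}$, gives all required values in $L^{O(1)}(M+d/W)$ operations.

Use direct summation if $W\le\sqrt{d/M}$, and the sketch otherwise. ∎

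The next lemma is a version of the quadrature in [7].

**Lemma 3.5.** *Let $h=\log(1+1/L)$ and $u_j=(1+1/L)^j$. For $e^{-L}\le|y|\le e^L$,*

$$\Big|\operatorname{sgn}y-2hy\sum_{|j|\le4L^2}u_je^{-\pi u_j^2y^2}\Big|\le Ce^{-L}.$$

*Proof.* The entire function $\psi(\zeta)=2\exp(\zeta-\pi e^{2\zeta})$ has integral $1$ over $\mathbb R$. For $|\operatorname{Im}\zeta|\le\pi/6$ its modulus is at most $2\exp(\operatorname{Re}\zeta-\frac\pi2e^{2\operatorname{Re}\zeta})$. Shifting the contour shows that its Fourier transform satisfies $|\hat\psi(\xi)|\le\sqrt2\,e^{-\pi^2|\xi|/3}$. Since $h\le1/L$, Poisson summation gives

$$2h|y|\sum_{j\in\mathbb Z}u_je^{-\pi u_j^2y^2}=h\sum_{j\in\mathbb Z}\psi(jh+\log|y|)=1+O(e^{-L}).$$

Since $h\ge1/(2L)$, the terms with $|j|>4L^2$ have $\big|jh+\log|y|\big|>L$. They contribute $O(e^{-L})$, because $\psi(\zeta)\le Ce^{-|\zeta|}$ on $\mathbb R$. Multiplying by $\operatorname{sgn}y$ gives the claim. ∎

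*Proof of Theorem 3.3.* Take $L=\lceil C_1(B+\log(N/\varepsilon))\rceil$ with $C_1$ a sufficiently large constant. For a sum (3), set $y_f(z)=t_f+\frac12-(Az)_f$. On $\Omega$ we have $\frac12\le|y_f(z)|\le e^L$ and

$$\mathbf 1[Az\le t]=\prod_{f=1}^F\frac{1+\operatorname{sgn}y_f(z)}2.$$

Replace each sign by the expression in Lemma 3.5. This changes each matrix entry by at most $Ce^{-L}\max_\Omega|\varphi|\le\varepsilon/2$. Expanding the product and multiplying by $\varphi$ gives $O(L^{2F})$ terms of the form

$$\tilde\varphi(z)\exp\Big(-\pi\sum_{f=1}^Fu_{(f)}^2\,y_f(z)^2\Big),\qquad u_{(f)}\in\{0\}\cup\{u_j:|j|\le4L^2\}.$$

Here $\tilde\varphi$ has degree at most $r+F$. Its coefficients have modulus $e^{O(L)}$, since $u_j\le e^{4L}$.

For each of the $O(1)$ monomials $z^\gamma$ of degree at most $r+F$, form the image

$$w^\gamma_z=z^\gamma e^{\pi\|z\|^2/N^2}x_z$$

and compute $\hat w^\gamma$. This is the preprocessing. It costs $\tilde O(d)$, and $\|w^\gamma\|_1\le e^{O(L)}\|x\|_1$.

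Summed against $x$, each term is a linear combination of the quantities $\sum_zw_z^\gamma e^{-\pi E(z)}$ with

$$E(z)=\|z\|^2/N^2+\sum_fu_{(f)}^2\,y_f(z)^2.$$

This polynomial satisfies (5) and has rational coefficients of $L^{O(1)}$ bits. Its quadratic part depends on $A$ and the $u_{(f)}$, but not on $t$ or $\varphi$. One application of Lemma 3.4 per term and monomial therefore serves a whole group, at cost $\tilde O(m_i+\sqrt{m_id})$. The resulting errors total a negligible multiple of $\|x\|_1$, which is at most $\varepsilon\|x\|_1/2$ when $C_1$ is large. Taking real parts completes the proof. ∎

### 3.4 Application to the X-ray Transform

*Proof of Theorem 2.3.* Consider a ray $o+\mathbb Ra$ and a voxel $z$. If $a_k=0$, the ray can meet the voxel only when $z_k=\lfloor o_k\rfloor$. If $a_k\ne0$, the parameters $\tau$ with $z_k\le o_k+\tau a_k<z_k+1$ form an interval with endpoints $\tau_k^-(z)<\tau_k^+(z)$. Both endpoints are affine in $z$, with linear part $z_k/a_k$. Subject to the conditions for $a_k=0$, the matrix entry is

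$$\|a\|\,\Big(\min_{k:\,a_k\ne0}\tau_k^+(z)-\max_{l:\,a_l\ne0}\tau_l^-(z)\Big)_+.$$

Partition the voxels with a nonzero entry according to the first index $k$ attaining the minimum and the first index $l$ attaining the maximum. There are at most $D^2$ parts, and on each the entry is affine in $z$.

Each part is described by at most $2D$ strict or weak linear inequalities whose linear parts depend only on $a$, $k$ and $l$. Clearing the denominators of the linear parts and rounding the right-hand sides turns them into a system $Az\le t$ with integers of $O(B)$ bits. A view is therefore the sum of at most $D^2$ groups of size $m_i$, and Theorem 3.3 applies. ∎

**Remark 3.6.** The same reduction applies whenever the footprint of a voxel is piecewise polynomial on boundedly many rational polyhedra. An example is the Radon transform defined by areas of cube–plane intersections [6]. After preprocessing, the exact integral of a volume over one arbitrary plane takes $\tilde O(N^{3/2})$ operations, although the plane typically meets about $N^2$ voxels.

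## 4 Variant: Views with Common Denominators

Let $D=2$. So far each view has read either pixels or Fourier coefficients. Views whose slopes share a denominator $q$ can also share a partial Fourier transform, taken over every $q$-th column (a Zak transform). We first show what this saves, and then that a few denominators serve almost all slopes.

### 4.1 One Denominator

**Proposition 4.1.** *Let $q\le4N$. The matrix of any $n'$ linogram views with slopes in $q^{-1}\mathbb Z$ can be applied at cost $N^2+n'N\sqrt q$.*

*Proof.* Take $L=\lceil C\log(N/\varepsilon)\rceil$ with $C$ large. Consider one view, write its slope in lowest terms as $\beta=p'/q'$, and put $g=q/q'$.

*The view as a single sum.* Define

$$\phi(y)=\sqrt{1+\beta^2}\ \big|\{\tau\in[0,1):0\le y+\beta\tau<1\}\big|.$$

This function is bounded by $\sqrt2$, vanishes outside $[-1,2]$, and is piecewise affine with at most four breakpoints. Put $G(\rho)=\phi(o+\rho/q')$ for $\rho\in\mathbb Z$. The length of line $j$ in pixel $(i,l)$ is $\phi(\beta i+o+j-l)$, so the outputs are

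$$y_j=\sum_{i,l}x_{i,l}\,G\big(p'i+q'(j-l)\big).$$

They vanish for $|j|>2N$. One inverse FFT therefore recovers them from $\hat y(\omega)=\sum_jy_j\mathsf e(-\omega j)$ at $O(N)$ equispaced frequencies $\omega$, the same for all views. The column transforms $\hat x_i=\sum_lx_{i,l}\mathsf e(-\omega l)$ at these frequencies cost $\tilde O(N^2)$ in total.

Fix $\omega$. Substituting $\rho=p'i+q'(j-l)$ gives

$$\hat y(\omega)=\sum_{\rho\in\mathbb Z}G(\rho)u(\rho),\qquad u(\rho):=\mathsf e(-\omega\rho/q')\sum_{i:\ p'i\equiv\rho\ (\mathrm{mod}\ q')}\hat x_i\,\mathsf e(\omega\beta i).\tag{8}$$

*Two formulas for $u$.* The trigonometric polynomials

$$X(\xi)=\sum_i\hat x_i\,\mathsf e(i\xi),\qquad Z_a(\xi)=\sum_k\hat x_{a+kq}\,\mathsf e(k\xi)\quad(0\le a<q)$$

do not depend on the view, and together they have $O(N)$ coefficients. Here $\hat x_i=0$ outside $0\le i<N$. Writing $i=a+kq$ in (8) gives

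$$u(\rho)=\mathsf e(-\omega\rho/q')\sum_{0\le a<q:\ p'a\equiv\rho\ (\mathrm{mod}\ q')}\mathsf e(\omega\beta a)\,Z_a(\omega\beta q),\tag{9}$$

a sum of exactly $g$ terms. Expanding the congruence in (8) in characters gives

$$u(\rho)=\frac1{q'}\sum_{\nu=0}^{q'-1}\mathsf e(-\xi_\nu\rho)\,X(p'\xi_\nu),\qquad\xi_\nu=\frac{\nu+\omega}{q'}.\tag{10}$$

*Splitting $G$.* Let $h=\lfloor\sqrt{q'/g}\rfloor$. Then $hg\le\sqrt q$ and $q'/(2h+1)\le\sqrt q$. Let $\gamma$ be the $L$-fold convolution of the uniform distribution on $\{-h,\dots,h\}$, and write $G=(G-G*\gamma)+G*\gamma$.

The kernel $\gamma$ is even and has sum one, so convolution with it reproduces affine functions. Hence $G-G*\gamma$ is supported within distance $Lh$ of the breakpoints of $G$, and it is zero if $h=0$. By (9), its contribution to (8) requires $O(Lhg)=O(L\sqrt q)$ values of the polynomials $Z_a$.

By (10), the contribution of $G*\gamma$ is

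$$\frac1{q'}\sum_{\nu=0}^{q'-1}\hat G(\xi_\nu)\,\hat\gamma(\xi_\nu)\,X(p'\xi_\nu),\qquad\hat\gamma(\xi)=\Big(\frac{\sin((2h+1)\pi\xi)}{(2h+1)\sin\pi\xi}\Big)^L,$$

where $\hat G(\xi)=\sum_\rho G(\rho)\mathsf e(-\xi\rho)=O(q')$. If $\|\xi\|_{\mathbb T}>1/(2h+1)$, then $|\hat\gamma(\xi)|\le2^{-L}$. Dropping these terms causes an error $O(q2^{-L})\|x\|_1$ and leaves $O(\sqrt q)$ values of $X$.

*Cost.* For each $\omega$, all views together need $\tilde O(n'\sqrt q)$ values of polynomials that have $O(N)$ coefficients in total. Lemma 3.1 provides them, with accuracy $2^{-L}$, in $\tilde O(N+n'\sqrt q)$ operations. Summing over $\omega$ gives the stated bound. The total error is at most $(NL)^{O(1)}2^{-L}\|x\|_1\le\varepsilon\|x\|_1$.

The constants of the circuit are found within the same bound. Each value of $\hat G$ is a sum of $O(1)$ arithmetic-geometric series. The sequence $G-G*\gamma$ takes $\tilde O(1+h^2)=\tilde O(N)$ operations per view, once for all $\omega$. ∎

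For example, the equally sloped scan $\{p/q:|p|\le q\}$ can be applied at cost $N^2$ as long as $q\le N^{2/3}$.

### 4.2 Choice of the Denominators

**Lemma 4.2.** *Let $T\ge1$ be an integer, and consider slopes in $[-1,1]$ that are at least $c_0/N$ apart. There is a set $\mathcal Q$ of $O(T\log N)$ integers in $[T^2,4T^2)$ such that all but $O(T^2+N/T)$ of the slopes lie within $2/T^3$ of a fraction $p/q\in[-1,1]$ with $q\in\mathcal Q$. It can be found in $\tilde O(NT^3)$ operations.*

*Proof.* By Dirichlet's theorem, each slope can be written as $\beta=u/v+\tau$ with $\gcd(u,v)=1$, $1\le v\le T$ and $|\tau|\le1/(vT)$. Call $\beta$ *exceptional* if $|\tau|<1/(vT^2)$. For each $v$, the exceptional slopes lie in $O(v)$ intervals of length $2/(vT^2)$. Their number is therefore at most

$$C\sum_{v\le T}v\Big(1+\frac N{vT^2}\Big)=O(T^2+N/T).$$

Now let $\beta$ be non-exceptional. Since $T^2|\tau|\ge1/v$, some real $y\in[T^2,2T^2]$ has $y\tau\in v^{-1}\mathbb Z$. Since $\gcd(u,v)=1$, some integer $q_0\in[y,y+v)$ has $q_0u/v+y\tau\in\mathbb Z$. Thus $q_0\in[T^2,3T^2)$ and

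$$\|q_0\beta\|_{\mathbb T}\le|(q_0-y)\tau|\le1/T.$$

Divide $\mathbb R/\mathbb Z$ into $T$ equal arcs. One arc contains $k\beta$ for at least $T$ integers $k\in[0,T^2)$. Subtracting the smallest of them gives at least $T$ integers $k\in[0,T^2)$ with $\|k\beta\|_{\mathbb T}\le1/T$.

The corresponding integers $q=q_0+k$ lie in $[T^2,4T^2)$ and satisfy $\|q\beta\|_{\mathbb T}\le2/T$. Say that an integer $q$ with these two properties *serves* $\beta$. If $p$ is an integer nearest to $q\beta$, then $|p|\le q$ and $|\beta-p/q|\le2/T^3$.

Every non-exceptional slope is thus served by at least a fraction $1/(3T)$ of the $3T^2$ candidates. By averaging, in any set of such slopes some candidate serves at least a fraction $1/(3T)$. Choosing candidates greedily serves all of them in $O(T\log N)$ rounds, each taking $\tilde O(NT^2)$ operations. ∎

*Proof of Theorem 2.4.* Treat the two families of views separately. Replace each slope covered by Lemma 4.2 with its fraction $p/q$, and leave the others unchanged. Every $q\in\mathcal Q$ satisfies $q<4T^2\le4N$, and there are $O(N)$ views. By Proposition 4.1, the changed views cost

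$$\tilde O\big(|\mathcal Q|\,N^2+N\cdot N\cdot T\big)=\tilde O(N^2T).$$

By Theorem 2.3, the unchanged views cost $\tilde O\big(N^2+(T^2+N/T)N^{3/2}\big)$. This is also $\tilde O(N^2T)$, because $N^{1/4}\le T\le N^{1/2}$. ∎

## 5 Convergence Analysis

We follow the argument of [1, 17] and keep track of the error made by the circuits. Drop the index $k$ and mark the next iterate by $+$. Write $f=\frac12\|K\cdot-b\|^2$, $\ \Delta=\Psi-\Psi(x^*)$ and $\gamma=1+\alpha s/2\le\frac32$, and define

$$\Phi=\Delta(x)+\gamma\Delta(w)+\alpha^2\Lambda\big(1+\tfrac{\sigma\mu}2\big)\|z-x^*\|^2.$$

Let $\xi$ be the direction in step 3, formed with the true matrices and with $g=\nabla f(w)$. Let $\xi+\zeta$ be the direction actually computed.

**Lemma 5.1.** *Conditionally on $(x,z,w)$,*

$$\mathbb E\Phi^+\le(1-\alpha/5)\,\Phi+\frac\alpha\mu\,\mathbb E\|\zeta\|^2.$$

*Proof.* The sampling error $\chi=\nabla f(u)-\xi$ has mean zero. Since $\|K_i\|^2\le\Lambda/n$,

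$$\mathbb E\|\chi\|^2\le\frac ns\sum_{i=1}^n\|K_i^TK_i(u-w)\|^2\le\frac\Lambda s\|K(u-w)\|^2.\tag{11}$$

Let $\ell$ be the linearization of $f$ at $u$. Then $\ell\le f$ and $\ell(w)=f(w)-\frac12\|K(u-w)\|^2$. We have $x^+=\alpha z^++\frac1sw+(1-\alpha-\frac1s)x$, which is a convex combination. Using $\|K\|^2\le\Lambda$ and $\Lambda\alpha^2/2=\alpha/(4\sigma)$, we obtain

$$\Psi(x^+)\le\alpha(\ell+R)(z^+)+\tfrac1s\Psi(w)+\big(1-\alpha-\tfrac1s\big)\Psi(x)-\tfrac1{2s}\|K(u-w)\|^2+\tfrac\alpha{4\sigma}\|z^+-z\|^2.$$

The proximal problem in step 4 is $(\mu+1/\sigma)$-strongly convex. Comparing its minimizer $z^+$ with $x^*$ gives

$$(\ell+R)(z^+)\le\Psi(x^*)+\langle\chi-\zeta,z^+-x^*\rangle+\frac{\|z-x^*\|^2-(1+\sigma\mu)\|z^+-x^*\|^2-\|z^+-z\|^2}{2\sigma}.$$

By Young's inequality, the inner product is at most

$$\langle\chi,z-x^*\rangle+\sigma\|\chi\|^2+\tfrac1{4\sigma}\|z^+-z\|^2+\tfrac1\mu\|\zeta\|^2+\tfrac\mu4\|z^+-x^*\|^2.$$

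Combine these bounds and take expectations. The terms in $\|z^+-z\|^2$ cancel, and (11) gives $\alpha\sigma\,\mathbb E\|\chi\|^2\le\frac1{2s}\|K(u-w)\|^2$. Hence

$$\mathbb E\Big[\Delta(x^+)+\alpha^2\Lambda\big(1+\tfrac{\sigma\mu}2\big)\|z^+-x^*\|^2\Big]\le\big(1-\alpha-\tfrac1s\big)\Delta(x)+\tfrac1s\Delta(w)+\alpha^2\Lambda\|z-x^*\|^2+\tfrac\alpha\mu\mathbb E\|\zeta\|^2.$$

Add $\gamma\,\mathbb E\Delta(w^+)=\frac\gamma s\Delta(x)+\gamma(1-\frac1s)\Delta(w)$. The coefficient of $\Delta(x)$ becomes $1-\alpha/2$, and that of $\Delta(w)$ becomes $\gamma-\alpha/2\le\gamma(1-\alpha/3)$. Finally, $\alpha^2\Lambda\le\mu$ gives $\sigma\mu/2\ge\alpha/4$, so $(1+\sigma\mu/2)^{-1}\le1-\alpha/5$. ∎

*Proof of Theorem 2.5.* Put $\rho=\|x^*\|+\|b\|$ and $\eta^2=\varepsilon\alpha^2\Lambda\mu/480$. Circuits of entrywise accuracy $\min\{\eta,1\}/(Nm)^{C}$ guarantee

$$\|\zeta\|\le\eta\,(\|u\|+\|w\|+\|b\|).$$

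Since $\alpha^2\Lambda\ge\min\{s^{-2},\mu\}$, this accuracy costs only factors that are hidden in $\tilde O$.

By strong convexity and $\alpha^2\Lambda\le\mu$, each of $x$, $w$ and $z$ has squared distance at most $2\Phi/(\alpha^2\Lambda)$ from $x^*$. The same then holds for $u$. Thus $\|\zeta\|^2\le\eta^2\big(16\Phi/(\alpha^2\Lambda)+8\rho^2\big)$, and Lemma 5.1 yields

$$\mathbb E\Phi^+\le(1-\alpha/6)\,\Phi+\alpha\varepsilon\mu\rho^2/60.$$

Iterating gives $\mathbb E\Phi^k\le\theta^k\Phi^0+\varepsilon\mu\rho^2/10$. Moreover,

$$\Phi^0\le\tfrac52\Delta(x^0)+\tfrac98\mu\|x^0-x^*\|^2\le5\Delta(x^0).$$

Since $\frac\mu2\|x^k-x^*\|^2\le\Delta(x^k)\le\Phi^k$, the error bound follows.

By Theorem 2.3 and Remark 2.2, step 3 takes $\tilde O(d+sd/\sqrt N)=\tilde O(d)$ operations. The memory $g$ takes $\tilde O(sd)$ operations. It is computed at the start and afterwards with probability $1/s$ per iteration. ∎

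## 6 Discussion

Theorem 2.5 shows that the savings from image sketching and from data subsampling can be multiplied, which is the combination suggested in [24]. For $n\asymp N$ arbitrary parallel-beam views, each contributes a factor $\sqrt N$. Together they remove the factor $n$ from the cost of an iteration. The theorem bounds the objective, so regularizers that are not strongly convex, such as total variation, are covered by the usual addition of a small quadratic term.

The results are asymptotic. The hidden powers of the logarithm are large, especially in Section 3. We have run no numerical experiments and claim no speedup at image sizes such as $N=512$. The following questions remain open.

- Theorem 2.3 gains only when many rays share a direction. General fan-beam and cone-beam scans do not have this property.
- Theorem 2.4 requires linogram spacing and the freedom to adjust the slopes. We do not know whether the exponent $7/3$ can be reached for prescribed angles.
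- Our bounds are nearly linear in $d$ for up to $\sqrt N$ arbitrary views, and for up to $N^{2/3}$ equally sloped views in the plane. We have no matching lower bound beyond these ranges.

## 7 Conclusion

Low-resolution sketches of sheared images, together with short direct sums, reproduce the full-resolution X-ray transform to any precision. They give polytope sums in time $\tilde O(\sqrt d)$ in every dimension, and exact parallel-beam views that are about $\sqrt N$ times cheaper than ray tracing. In the plane, suitably chosen slopes reduce the cost of a full exact projection to $\tilde O(N^{7/3})$. With these projectors and $O(N)$ views, an accelerated iteration for the original reconstruction problem costs one proximal step and nearly linear work.
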